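# The Capacity of Data Exfiltration in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Malicious federated clients can smuggle private records to an outside accomplice by encoding them in the released model. We determine how much they can send against the best possible defense. In a Gaussian model with $D$ parameters, the least leakage among all interactive protocols of a given accuracy is $CD+\widetilde O(\sqrt D)$ nats, for an explicit constant $C$. The lower bound comes from one attack that works against every protocol. Its active clients are distributed exactly as honest ones, and its receiver needs only a key and the final model. The upper bound comes from a one-round defense that scores $k$ secret coordinates and comes within $\widetilde O(1/\sqrt k)$ of $C$, independently of $D$. The constant vanishes only for a lone attacker with no spare data, in which case subset defenses leak $\widetilde\Theta(D/\sqrt k)$. The same threshold governs every regular parametric model in the large-sample limit. There the attackers only choose which of their genuine samples to train on.

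## 1 Introduction

Federated learning is used when records may not leave the institutions that hold them. The trained model does leave, and a compromised client can use it as a carrier. DataStealing (Gan et al., 2024) extracts clients' training images from a federated diffusion model in this way.

CoPR (Anonymous, 2027) counters this threat by filtering clients on a small parameter subset. It suppresses image reconstruction under five attacks, and its analysis bounds both the effect of the subset on filtering decisions and the aggregation error. Such guarantees control who is rejected and how far the model moves. They do not bound the information the model carries. Two questions remain: how many bits can be stolen against the best defense, and how many parameters must that defense observe?

We answer both in a statistical model of training. Suppose that $m$ accounts are malicious and $b>m$ are benign. The attackers hold as much data as $s\ge m$ clients. The released model must have squared error at most $v$ times that of a single client's estimate. Then the optimal leakage per parameter is

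$$
C=\max_{0\le j\le m}\ \frac12\log\frac1{1-\beta_j},\qquad 
\beta_j=\frac{j(s-j)}{sv(b+j)^2+b^2-j^2},\tag{1}
$$

where $j$ is the number of accounts the attackers use. The contributions are the following.

- **An undetectable attack attains (1) against every protocol.** The protocol may have any number of rounds, and the server may inspect everything the clients train on. In large federations the message is recovered exactly with probability tending to one.
- **A subset defense attains (1) against every attack.** Above this rate, the probability of recovering the message tends to zero. When $C=0$, we determine the cost of observing a subset up to logarithms.
- **The threshold extends to all regular parametric models.** The attack then runs honest code on unmodified samples, so authenticating the samples and attesting the training code does not stop it.

## 2 Related Work

**Exfiltration through models.** Song et al. (2017) encode training data in a model using malicious training code. Federated variants include FedComm (Hitaj et al., 2022), DataStealing, and FedCVESA (Li et al., 2026). Shumailov et al. (2021) manipulate training by reordering genuine data. These attacks target particular training procedures. We know of no earlier matching bounds over all attacks and all defenses.

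**Unavoidable memorization.** Accurate estimators reveal information about honest inputs (Dwork et al., 2015; Brown et al., 2021; Attias et al., 2024). We use the underlying observation that an accurate output correlates with its inputs. Our receiver, however, must decode a chosen message with no candidate records, reference sample, or knowledge of the population. Our upper bound must also hold for arbitrary malicious inputs. Client-level differential privacy (McMahan et al., 2018) gives an upper bound of that kind, but its group guarantee grows quadratically in $m$.

**Information hiding.** The closest mathematical precedents are Gaussian watermarking (Cohen & Lapidoth, 2002) and Gaussian fingerprinting, where averaging plus noise is an optimal collusion strategy (Wang & Moulin, 2007). In those games the encoder knows the host signal and marks every copy. Here the server also holds unmarked observations that the encoder never sees, and it may discard the marked ones. Our code is dirty-paper coding (Costa, 1983; Erez et al., 2005), implemented by Poisson matching (Li & El Gamal, 2018; Li & Anantharam, 2021). Undetectability is meant in the sense of Cachin (1998). The case $C=0$ parallels the square-root law of covert communication (Bash et al., 2013).

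## 3 Problem Setup and Threat Model

There are $n$ accounts, of which at most $m$ are malicious, with $1\le m<n/2$. Write $b=n-m$. The target parameter has the diffuse prior $\mu\sim\mathcal N(0,D^2I_D)$. Given $\mu$, each benign client independently holds a local estimate $x_i\sim\mathcal N(\mu,I_D)$. The malicious coalition independently holds $u\sim\mathcal N(\mu,I_D/s)$, where $s\ge m$. Thus $s=m$ means that it has no spare data.

The coalition also holds a secret $M$, which carries no information about $\mu$ or the benign data beyond $u$. It shares an independent random key $\Pi$ with an outside receiver. It chooses its accounts and controls them arbitrarily, but it does not see benign data or private uploads. The server does not know the key.

A *protocol* is any randomized interactive procedure that ends by releasing $Y\in\mathbb R^D$. The receiver sees only $(Y,\Pi)$. A protocol is *$v$-accurate* if, under every attack,

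$$
\mathbb E\|Y-\mu\|^2\le vD.\tag{2}
$$

A sequence of protocols indexed by $D$ is *concentrated* if, in addition,

$$
\|Y-\mu\|^2\le (v+o_P(1))D.\tag{3}
$$

Averaging $b$ benign estimates gives error $D/b$, and we assume $v>1/b$ unless stated otherwise.

The *leakage* of a protocol is the supremum of $I(M;Y\mid\Pi)$ over attacks and over secrets independent of $(u,\Pi)$. Let $\mathcal L_D$ be the infimum of the leakage over $v$-accurate protocols. Logarithms are natural. Asymptotic notation refers to $D\to\infty$ with $n,m,s,v$ fixed. We write $\varphi_P$ for the density of $\mathcal N(0,PI_D)$, and set

$$
n_j=b+j,\qquad P_j=j\Big(1-\frac js\Big),\qquad V_j=v+\frac{b-j}{sn_j},\qquad\text{so that}\quad\beta_j=\frac{P_j}{n_j^2V_j}.
$$

## 4 Method

### 4.1 The attack

Fix $1\le j\le m$ with $j<s$, parameters $\alpha,N>0$, and a message set $\{1,\dots,L\}$. The key is a Poisson process of points $(U,a,T)$ on $\mathbb R^D\times\{1,\dots,L\}\times(0,\infty)$. Its intensity is the product of Lebesgue, counting, and Lebesgue measure.

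**Stage 1: Encoding.** Among the points with label $a=M$, the coalition selects the one minimizing $T/f(U-\alpha u)$, where $f=\varphi_{P_j}$. It sets $W=U-\alpha u$.

**Stage 2: Mimicry.** The coalition takes accounts $1,\dots,m-j$ and leaves them silent. It also takes a uniformly random $j$-subset $A$ of the other $n_j$ accounts. Each $i\in A$ follows the protocol honestly on the input

$$
x_i=u+W/j+\xi_i-\bar\xi,\tag{4}
$$

where the $\xi_i$, $i\in A$, are independent standard Gaussian vectors with average $\bar\xi$.

**Stage 3: Decoding.** The receiver outputs the label of the point minimizing $T/\varphi_N(U-\alpha Y)$.

### 4.2 The defense

Each client uploads its estimate once, and a missing upload is read as zero. The server then draws a uniformly random set $S$ of $k$ coordinates. For sufficiently large constants $c_1$ and $c_2=c_2(n,v)$, put

$$
h=10\sqrt{\log k},\qquad \varepsilon=c_1\frac{\log^{3/2}k}{\sqrt k},\qquad B=(12+2\sqrt v)h.
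$$

**Stage 1: Detection.** Let $d_{il}=k^{-1}\sum_{t\in S}(x_{it}-x_{lt})^2$. Call distinct accounts $i,l$ *compatible* if $|d_{il}-2|\le\varepsilon$ and $\max_{t\in S}|x_{it}-x_{lt}|\le2h$. Keep the accounts that have at least $b-1$ compatible partners.

**Stage 2: Filtering.** Discard both members of every kept pair with $d_{il}<2-3\varepsilon$. As in FoolsGold (Fung et al., 2020), this penalizes excessive similarity. Let $\widehat K$ be the remaining set. If it has fewer than $b$ members, let $\widehat K$ contain all accounts.

**Stage 3: Noisy aggregation.** Put $\nu_K=v-1/|K|-c_2\varepsilon$. Average the uploads in $\widehat K$ and add $\sqrt{\nu_{\widehat K}}\,\xi$, where $\xi\sim\mathcal N(0,I_D)$. Shift each coordinate by the integer multiple of $B$ that brings it closest to the median of all uploads at that coordinate. Release the result as $Y$.

The final shift limits what an attacker can do on unobserved coordinates. Detection takes $O(n^2k)$ operations, and the defense does not need to know $s$.

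## 5 Theoretical Analysis

The proofs are in Appendices A–D.

### 5.1 The exfiltration capacity

**Theorem 1 (Capacity).** *With $C$ as in (1),*

$$
CD-\log D-O(1)\ \le\ \mathcal L_D\ \le\ CD+O\big(\sqrt D\log^{3/2}D\big).
$$

This follows from Theorem 2(a) with the best $j$ and Theorem 3(a) with $k=D$. In particular, interaction cannot lower the leakage rate.

### 5.2 Exfiltration against every protocol

The *reference run* is the execution in which accounts $1,\dots,m-j$ are silent and all others are benign. For $j=m$ it is the run with no attacker.

**Theorem 2 (Universal attack).** *Let $1\le j\le m$, $j<s$, and $v\ge1/n_j$. Under the attack of Section 4.1, the target $\mu$, the transcript, and the output have exactly the joint law they have in the reference run. There are choices of $\alpha$ and $N$, independent of the protocol, for which the following hold.*

*(a) If (2) holds in the reference run, a uniform secret of suitable length satisfies*

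$$
I(M;Y\mid\Pi)\ge \frac D2\log\frac1{1-\beta_j}-\log D-O(1).
$$

*(b) Suppose that (3) also holds in that run. Let $0<\eta<1$ and $R<-\frac12\log\big(1-(1-\eta)^2\beta_j\big)$. Any secret with at most $e^{RD}$ possible values is decoded exactly with probability at least*

$$
\frac{\eta^2j}{\eta^2j+4(n_jv-1)}-o(1).\tag{5}
$$

For a protocol that loses no accuracy when everyone is honest, take $j=m<s$ and $v=1/n$. Then (5) tends to one, even for a single attacker. In general some failure probability is unavoidable, because a server with accuracy to spare can drop accounts at random.

### 5.3 An optimal defense from compact observations

**Theorem 3 (Matching defense).** *There is $k_0=k_0(n,v)$ such that, for $k_0\le k\le D$, the defense of Section 4.2 is $v$-accurate and has the following properties.*

*(a) Its leakage is at most $D\big(C+O(k^{-1/2}\log^{3/2}k)\big)$.*

*(b) If $k\to\infty$, however slowly, it is concentrated. Moreover, fix $R>C$ and let $M$ be uniform on at least $e^{RD}$ values and independent of $(u,\Pi)$. Then every attack recovers $M$ with probability $o(1)$.*

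Theorems 2(b) and 3(b) give a sharp threshold in large federations. Let $n\to\infty$ after $D$, with $m/n$, $s/n$, and $nv$ fixed. By (6) below, $C$ stays bounded away from zero, so the best $j$ is of order $n$. Taking $\eta=j^{-1/3}$, every rate below $C$ succeeds with probability tending to one against every concentrated protocol. Every rate above $C$ fails against our defense.

### 5.4 A lone attacker with no spare data

The constant $C$ is zero exactly when $m=s=1$. The size of the observed subset then determines the order of the leakage.

A *$k$-subset defense* is a one-round protocol in which clients upload their estimates and the server draws a set $S$, with $|S|\le k$, independently of them. Each $Y_t$ may depend only on the server's coins and the uploaded coordinates in $S\cup\{t\}$. This covers any filter on $S$ followed by any coordinate-wise aggregator. It excludes steps that compute full norms.

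**Theorem 4 (Square-root law).** *Let $m=s=1$. For large $D$ and $k_0\le k\le D$, the least leakage of a $v$-accurate $k$-subset defense lies between $\Omega(D/\sqrt k)$ and $O(D\log^{3/2}k/\sqrt k)$. Every $v$-accurate protocol, interactive or not, leaks $\Omega(\sqrt D)$.*

### 5.5 Regular models and genuine samples

Let $\{p_\theta:\theta\in\mathbb R^D\}$ be differentiable in quadratic mean at a public checkpoint $\theta_0$. Assume that its Fisher information there is nonsingular, and normalize it to $I_D$. The data follow $p_\theta$ with $\theta=\theta_0+\mu/\sqrt\ell$ and $\mu$ as before. Each benign client has $\ell$ independent samples, and the coalition has $s\ell$, with $s$ an integer. Write the released parameter as $\theta_0+Y/\sqrt\ell$ and measure accuracy by (2) and (3).

**Theorem 5 (Regular models).** *Take any such model for each $D$, and let $\ell\to\infty$ before $D\to\infty$.*

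*(a) Theorem 2(b) holds for an attack in which each active malicious account follows the protocol on its own set of $\ell$ unmodified samples. For every $\ell$, the transcript has exactly the law of the reference run.*

*(b) There is a protocol, $v$-accurate for large $\ell$, for which the conclusions of Theorem 3(b) hold.*

## 6 Implications

**Dependence on accuracy.** For $s\ge2$, up to absolute constants,

$$
C\asymp\frac{m}{n^2(v+1/s)}.\tag{6}
$$

For the lower bound, take $j=\max\{1,\lfloor m/2\rfloor\}$, so that $P_j\ge m/6$ and $V_j\le v+1/s$. For the upper bound, use $P_j\le m$, $\beta_j<1/2$, and $V_j\ge(v+1/s)/3$. The last inequality is immediate for $j\le b/2$, and otherwise follows from $1/s<2/b<2v$.

Degrading the model therefore does not change the order of the leakage until $v$ reaches $1/s$. At that point the released model is no better than the one the attackers could train alone.

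**Reconstruction error.** Suppose the secret consists of $p$ independent standard Gaussian pixels, independent of $(u,\Pi)$. Shannon's rate–distortion bound and Theorem 3(a) give per-pixel squared error at least $\exp(-2D(C+O(\varepsilon))/p)$ under every attack. This is a guarantee for the Stolen-MSE metric used to evaluate CoPR.

**Scale.** CoPR's CIFAR-10 diffusion experiments have $n=5$, $m=1$, and $D\approx3.83\times10^7$. As $v\downarrow1/4$, formula (1) gives about $1.0$ megabit for $s=2$ and $4.8$ megabits for $s\to\infty$. These are the sizes of about 41 and 196 uncompressed CIFAR-10 images. The figures only indicate scale, since such networks do not satisfy our assumptions.

## 7 Conclusion

Except against a lone attacker with no spare data, every accurate protocol in our setting leaks a constant number of bits per parameter. Formula (1) is the best achievable constant, and a server approaches it by observing a number of coordinates that does not depend on the model size.

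The results are information-theoretic. We do not claim that the attack is computationally efficient, and its receiver needs the model parameters. The defense needs the benign noise level. The capacity of overparameterized models remains open.

## References

Anonymous. Residual-direction filtering for backdoor defense in federated learning. Submission to *ICLR*, 2027.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.

B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*, 2013.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

C. Cachin. An information-theoretic model for steganography. *Information Hiding*, 1998.

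A. Cohen and A. Lapidoth. The Gaussian watermarking game. *IEEE Trans. Inf. Theory*, 2002.

M. Costa. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 1983.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

U. Erez, S. Shamai, and R. Zamir. Capacity and lattice strategies for canceling known interference. *IEEE Trans. Inf. Theory*, 2005.

C. Fung, C. J. M. Yoon, and I. Beschastnikh. The limitations of federated learning in sybil settings. *RAID*, 2020.

Y. Gan, J. Miao, and Y. Yang. DataStealing: Steal data from diffusion models in federated learning with multiple trojans. *NeurIPS*, 2024.

J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hung. Acad. Sci.*, 1960.

D. Hitaj, G. Pagnotta, B. Hitaj, F. Perez-Cruz, and L. V. Mancini. FedComm: Federated learning as a medium for covert communication. Preprint, 2022.

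C. Li, B. Zhang, and W. Luo. FedCVESA: Taking away training data in federated learning via correlation value encoding and segmented aggregation. arXiv:2607.07314, 2026.

C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

H. B. McMahan, D. Ramage, K. Talwar, and L. Zhang. Learning differentially private recurrent language models. *ICLR*, 2018.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

C. Song, T. Ristenpart, and V. Shmatikov. Machine learning models that remember too much. *CCS*, 2017.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Y. Wang and P. Moulin. Capacity and optimal collusion attack channels for Gaussian fingerprinting games. *Proc. SPIE*, 2007.

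## A Exfiltration against Every Protocol

### A.1 The coding lemma

We include the proof of the form of Poisson matching that we need. Allow $f$ to be any positive density determined by the coalition's data, and define

$$
e=W-\alpha(Y-u),\qquad \imath=\log\varphi_N(e)-\log f(W).
$$

For $f=\varphi_P$, this is

$$
\imath=\frac D2\log\frac PN+\frac{\|W\|^2}{2P}-\frac{\|e\|^2}{2N}.\tag{7}
$$

**Lemma A.1.** *Given $\mu$, all data, and $M$, the vector $W$ has density $f$. Suppose the coalition uses the key only through $W$.*

*(i) The probability of a decoding error is at most $\mathbb E\min\{1,L\exp(-\imath)\}$.*

*(ii) Suppose $f=\varphi_P$, $N\le P$, and $\mathbb E\|e\|^2\le N(D+a)$ with $a\ge0$. For a suitable $L$ and an independent uniform $M$,*

$$
I(M;Y\mid\Pi)\ge\frac D2\log\frac PN-\frac a2-\log(D+a+3)-2.
$$

*Proof.* Condition on $\mu$, the data, and $M$. For the points with label $M$, the pairs $(T/f(U-\alpha u),\,U-\alpha u)$ form a Poisson process of intensity $d\theta\,f(w)\,dw$. Hence the smallest score $\Theta$ is standard exponential, $W$ has density $f$, and the two are independent. Given the selected point, the other points form a Poisson process whose intensity is at most the original one. Conditioning on $Y$ as well changes neither this process nor the law of $\Theta$, because $Y$ depends on the key only through $W$.

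The receiver gives the selected point the score $\Theta\exp(-\imath)$. The region of smaller receiver scores has measure $L\Theta\exp(-\imath)$. The rank $\varrho$ of the selected point in the receiver's order therefore satisfies

$$
\mathbb E[\varrho-1\mid \mu,\text{data},M,W,Y]\le L\exp(-\imath).
$$

Markov's inequality proves (i).

For (ii), put $R_0=\frac12\log(P/N)$ and $L=\lceil \exp(D(R_0+1))\rceil$. By (7), $\mathbb E\imath\ge DR_0-a/2$ and

$$
\mathbb E(\imath-\log L)_+\le\mathbb E\big(\|W\|^2/(2P)-D\big)_+\le\tfrac14.
$$

The last step applies $(x-y)_+\le x^2/(4y)$ with $x=\|W\|^2/(2P)-D/2$ and $y=D/2$. Jensen's inequality gives

$$
g:=\mathbb E\log\varrho\le\mathbb E\log(1+L\exp(-\imath))\le\log L-DR_0+a/2+1\le D+a+2.
$$

Comparing the law of $\varrho$ with the law proportional to $r^{-1-1/g}$ on the positive integers gives $H(\varrho)\le g+1+\log(1+g)$. Since $(Y,\Pi,\varrho)$ determines $M$, we have $I(M;Y\mid\Pi)\ge\log L-H(\varrho)$. ∎

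### A.2 Accurate outputs are perturbed averages

In the reference run, let $x$ denote the $n_j$ inputs and $\bar x$ their average. Gaussian conditioning gives

$$
\mu=\bar x+\zeta+\delta,\qquad \zeta\sim\mathcal N\Big(0,\frac{I_D}{n_j+D^{-2}}\Big),\qquad \delta=-\frac{\bar x}{1+n_jD^2}.\tag{8}
$$

Here $\zeta$ is independent of $(x,Y)$, and $\mathbb E\|\delta\|^2=O(1/D)$. Put $r=Y-\bar x$ and $\nu=v-1/n_j$. Expanding $\|Y-\mu\|^2=\|(r-\delta)-\zeta\|^2$ shows that (2) and (3) imply, respectively,

$$
\mathbb E\|r\|^2\le\nu D+O(1),\qquad \|r\|^2\le(\nu+o_P(1))D.\tag{9}
$$

### A.3 Proof of Theorem 2

Write $P,V,\beta$ for $P_j,V_j,\beta_j$.

**Undetectability.** By Lemma A.1, $W\sim\mathcal N(0,PI_D)$ independently of $\mu$ and the data. Given $\mu$ and $A$, the inputs (4) are Gaussian with mean $\mu$ and per-coordinate covariance

$$
1/s+P/j^2+\mathbf 1\{i=l\}-1/j=\mathbf 1\{i=l\}.
$$

Thus the run has the reference law, and $A$ is independent of $(\mu,x,Y)$.

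Define $z=su-\sum_{i\in A}x_i=(s-j)u-W$. Given $\mu$, it has law $\mathcal N((s-j)\mu,(s-j)I_D)$. Its covariance with each input (4) is $(s-j)/s-P/j=0$. Hence $z-(s-j)\mu$ is independent of $(A,\mu,x,Y)$.

**Effective noise.** We have $e=e_0-\alpha r$, where $e_0=W-\alpha(\bar x-u)$. The vector $\bar x-u$ equals $W/n_j$ plus an independent centered Gaussian of per-coordinate variance $(b+b^2/s)/n_j^2$. Its total per-coordinate variance is $V-\nu$. So $e_0$ has independent centered Gaussian coordinates of variance

$$
P-2\alpha P/n_j+\alpha^2(V-\nu).\tag{10}
$$

Substituting $u=(z+\sum_{i\in A}x_i)/s$ gives

$$
e_0=c\sum_{i\in A}(x_i-\bar x)+\frac{\alpha-j}{s}\big(z-(s-j)\bar x\big),\qquad c=\frac Pj+\frac\alpha s.
$$

By (8), $z-(s-j)\bar x$ equals $(s-j)\delta$ plus a centered Gaussian independent of $(A,x,Y)$. Its inner product with $r$ has mean $O(1)$ and is $O_P(\sqrt D)$.

Set $g_i=\langle x_i-\bar x,r\rangle/D$. These numbers sum to zero. Since $A$ is uniform given $(x,Y)$, the sum $X=\sum_{i\in A}g_i$ satisfies

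$$
\mathbb E[X\mid x,Y]=0,\qquad \operatorname{Var}(X\mid x,Y)=\frac{jb}{n_j(n_j-1)}\sum_ig_i^2\le\frac j{n_j}\sum_ig_i^2.\tag{11}
$$

In other words, the server cannot aim its perturbation at the message, because it does not know $A$.

**Part (a).** Take $\alpha=P/(n_jV)$ and $N=P(1-\beta)$. By (9)–(11),

$$
\mathbb E\|e\|^2\le D(P-2\alpha P/n_j+\alpha^2V)+O(1)=ND+O(1).
$$

Apply Lemma A.1(ii).

**Part (b).** Take $\alpha=(1-\eta)P/(n_jV)$ and $N=P(1-(1-\eta)^2\beta)$. Then

$$
\|e\|^2/D\le P-2\alpha P/n_j+\alpha^2V-2\alpha cX+o_P(1).
$$

Since $n_jV\ge1$ and $s\ge j$, we have $c\le2P/j$. On the event $X\ge-\eta j/(2n_j)$, the right side is therefore at most $N+o_P(1)$. On that event, (7) gives $\imath\ge\frac D2\log(P/N)-o_P(D)$, so its contribution to the error bound in Lemma A.1(i) is $o(1)$.

The Gram matrix of the vectors $(x_i-\bar x)/\sqrt D$ converges in probability to an orthogonal projection. With (9), this gives $\sum_ig_i^2\le\nu+o_P(1)$. Cantelli's inequality and (11) show that the event has probability at least

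$$
\frac{\eta^2j^2/(4n_j^2)}{\eta^2j^2/(4n_j^2)+j\nu/n_j}-o(1),
$$

which is (5). ∎

## B Optimality of the Subset Defense

Condition throughout on the coalition's view $\mathcal V$. This comprises $u$, $M$, $\Pi$, its set of accounts $\mathcal A$, and its uploads. Given $\mathcal V$, we have $\mu\sim\mathcal N(su/s',I_D/s')$, where $s'=s+D^{-2}$.

The defense commutes with translations of the uploads, so translate this posterior mean to zero. The malicious uploads are now fixed vectors. The benign entries are centered Gaussians of variance $1+1/s'\le2$, independent across coordinates. Every bound below is uniform in $\mathcal V$ and $s$. Take $k_0$ large enough that $\nu_K\ge(v-1/b)/2$ whenever $|K|\ge b$.

### B.1 The filter imposes a power constraint

Let $\tilde x_i$ be $x_i$ with its entries clipped to $[-3h,3h]$. Call a set $K$ with $j$ malicious members *admissible* if it satisfies three conditions:

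- It contains every benign account.
- Each malicious member has at most $4D\log k/k$ entries outside $[-3h,3h]$.
- $\big\|\sum_{i\in K\cap\mathcal A}\tilde x_i\big\|^2\le D(P_j+5n^2\varepsilon)$.

Admissibility depends only on $\mathcal V$.

**Lemma B.1.** *The set $\widehat K$ is admissible with probability $1-O(k^{-4})$.*

*Proof.* The following three events hold with that probability.

1. Every benign entry on $S$ lies in $[-h,h]$. This follows from the Gaussian tail bound.
2. For each pair, $k^{-1}\sum_{t\in S}(\tilde x_{it}-\tilde x_{lt})^2$ is within $\varepsilon/2$ of its expectation. The summands lie in $[0,36h^2]$, so it suffices to apply Hoeffding's inequality given $S$, and then its version for sampling without replacement.
3. Each malicious upload with more than $4D\log k/k$ entries outside $[-3h,3h]$ has such an entry in $S$.

The expectation in event 2 is $2+o(\varepsilon)$ for a benign pair, where $o(\cdot)$ refers to large $k$. Hence benign pairs are compatible, and all benign accounts pass Stage 1. For a malicious $i$ and a benign $l$, the expectation is $\|\tilde x_i\|^2/D+1+1/s'+o(\varepsilon)$, and it does not depend on $l$.

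Suppose a malicious $i$ passes Stage 1. Since $b-1\ge m$, it has a benign compatible partner. Its entries on $S$ then lie in $[-3h,3h]$, so event 3 gives the second condition. Event 2 gives

$$
\|\tilde x_i\|^2/D\le1-1/s'+2\varepsilon,\qquad d_{il}\ge2-2\varepsilon\quad\text{for every benign }l.
$$

Thus Stage 2 discards no benign account. Any two malicious survivors satisfy $\|\tilde x_i-\tilde x_l\|^2/D\ge2-4\varepsilon$. Summing over the $j$ malicious survivors,

$$
\Big\|\sum_i\tilde x_i\Big\|^2=j\sum_i\|\tilde x_i\|^2-\sum_{i<l}\|\tilde x_i-\tilde x_l\|^2\le D\big(j-j^2/s'+4j^2\varepsilon\big).
$$

Finally, $1/s-1/s'\le D^{-2}\le\varepsilon$. ∎

We will use the following consequence. Suppose random variables $F_K$ have $L^2$ norm $O(B^2D)$ for every $K$ with $|K|\ge b$. Suppose also that, for admissible $K$, they have mean at most $y\ge0$ and standard deviation $O(\sqrt D)$. Sum the deviations over the at most $2^n$ admissible sets, and use Cauchy–Schwarz on the failure event. This gives

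$$
\mathbb EF_{\widehat K}\le y+O(\sqrt D)+O(B^2Dk^{-2})=y+O(\varepsilon D).\tag{12}
$$

If $k\to\infty$, Chebyshev's inequality also gives $F_{\widehat K}\le y+o_P(D)$.

### B.2 Reduction to a Gaussian channel

For a fixed $K$ with $|K|\ge b$, let $a_K$ be $|K|^{-1}\sum_{i\in K\cap\mathcal A}x_i$, reduced coordinate-wise modulo $B$ to $[-B/2,B/2)$. Define

$$
G_K=a_K+\frac1{|K|}\sum_{i\in K\setminus\mathcal A}x_i+\sqrt{\nu_K}\,\xi.
$$

If $K$ has $b'$ benign and $j$ malicious members, then $G_K\sim\mathcal N(a_K,\sigma_K^2I_D)$, where

$$
\sigma_K^2=\frac{b'+b'^2/s'}{|K|^2}+\nu_K.
$$

Stage 3 applied to $K$ outputs $G_K+BZ_K$ for an integer vector $Z_K$.

For admissible $K$, all malicious members' entries lie in $[-3h,3h]$ outside a set of $O(D\log k/k)$ exceptional coordinates. Since $B^2\log k/k=O(\varepsilon)$,

$$
\|a_K\|^2/D\le P_j/|K|^2+O(\varepsilon).\tag{13}
$$

Put $\Gamma_t=2\max_{i\notin\mathcal A}|x_{it}|+\sqrt v\,|\xi_t|$. The median lies in the range of the benign entries, so its distance from $G_{K,t}$ is at most $|a_{K,t}|+\Gamma_t$. Consequently $|Z_{K,t}|\le1+\Gamma_t/B$ for every $K$.

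At a nonexceptional coordinate of an admissible $K$, the event $Z_{K,t}\ne0$ requires $\Gamma_t\ge(3+\sqrt v)h$, which has probability $O(k^{-4})$. Summing over $K$, and using Cauchy–Schwarz on these events and on the failure event of Lemma B.1, gives

$$
\mathbb E\|Z_{\widehat K}\|_1\le\mathbb E\|Z_{\widehat K}\|^2=O(D\log k/k).\tag{14}
$$

### B.3 Proof of Theorem 3

**Accuracy.** For admissible $K$, (13) gives

$$
\frac{\mathbb E\|G_K-\mu\|^2}{D}\le\frac{P_j+j^2/s'+b'}{|K|^2}+\nu_K+O(\varepsilon)\le v-c_2\varepsilon+O(\varepsilon).
$$

Apply (12) to $F_K=\|G_K-\mu\|^2$. By (14), the correction $BZ_{\widehat K}$ has $L^2$ norm $O(\varepsilon\sqrt D)$. Hence $\mathbb E\|Y-\mu\|^2\le(v-c_2\varepsilon+O(\varepsilon))D$. The implied constant does not depend on $c_2$, so a large $c_2$ gives (2) with room to spare. When $k\to\infty$, the version of (12) in probability gives (3).

**Leakage.** Give the receiver $u$ and the tuple $\Omega=(\mathcal A,\widehat K,G_{\widehat K},Z_{\widehat K})$. Together these determine $Y$. Define a reference law for $\Omega$ that does not depend on $\mathcal V$:

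- The pair $(\mathcal A,K)$ is uniform over its at most $4^n$ values.
- Given this pair, $G$ has density $q_K=\varphi_{w_K}$, where $w_K=\sigma_K^2+P_j/|K|^2$.
- Independently, $Z$ has mass $Q(z)\propto k^{-\|z\|_1}$ on $\mathbb Z^D$.

Let $p_K$ be the density of $G_K$. The true density of $\Omega$ at $(\mathcal A,K,g,z)$ is at most $p_K(g)$. Its log-likelihood ratio against the reference law is therefore at most

$$
J=n\log4+\log\frac{p_{\widehat K}}{q_{\widehat K}}(G_{\widehat K})-\log Q(Z_{\widehat K}).
$$

The last term is nonnegative and equals $\|Z_{\widehat K}\|_1\log k+O(D/k)$. By (14), its mean is $O(\varepsilon D)$. For admissible $K$,

$$
\mathbb E\log\frac{p_K}{q_K}(G_K)=\frac D2\Big[\log\frac{w_K}{\sigma_K^2}+\frac{\sigma_K^2+\|a_K\|^2/D}{w_K}-1\Big]\le D(C+O(\varepsilon)).
$$

The inequality uses (13) and $w_K=v+(b'-j)/(s|K|)+O(\varepsilon)$. It also uses $b'\ge b$ and the fact that $\beta_j$ in (1) decreases with $b$. By (12), $\mathbb EJ\le D(C+O(\varepsilon))$. Averaging over $\mathcal V$,

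$$
I(M;Y\mid\Pi)\le I(M;Y\mid\Pi,u)\le I(\mathcal V;\Omega\mid u)\le\mathbb EJ.
$$

This proves (a).

Under the reference law, a uniform secret with $L$ values is guessed with probability at most $1/L$. Changing measure gives, for every $R'$,

$$
\Pr(\text{correct decoding})\le\Pr(J>R'D)+\exp(R'D)/L.
$$

If $k\to\infty$, then $J\le(C+o_P(1))D$. Choosing $C<R'<R$ proves (b). ∎

## C Proof of Theorem 4

The upper bound is Theorem 3(a), since our defense is a $k$-subset defense.

For the lower bound, the attacker takes a uniformly random account $i$. It encodes with $f=\varphi_P$, where $P=\epsilon_0/\sqrt k$ for a small constant $\epsilon_0$, and uses the input $x_i=u+W$. Write $\chi=x_i-\mu$. Let $\mathbb E_0$ refer to the honest run and $\mathbb E_1$ to the attacked run. By (8) with all $n$ accounts active,

$$
\mathbb E_0\langle Y-\mu,\chi\rangle=\mathbb E_0\langle Y-\mu,\bar x-\mu\rangle=D/n+O(1).
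$$

The attack only changes the per-coordinate variance of $\chi$ from $1$ to $1+P$. Let $\Lambda_t$ be the likelihood ratio of this change on the $k'\le k+1$ coordinates in $S\cup\{t\}$. For $p=1,\dots,4$, conditionally on $S$,

$$
\mathbb E_0\Lambda_t^p=\big[(1+P)^{p-1}(1-(p-1)P)\big]^{-k'/2}=1+O(\epsilon_0^2).
$$

Hence $\|\Lambda_t-1\|_{L^4}=O(\sqrt{\epsilon_0})$. Since $Y_t$ depends on the uploads only through those coordinates, Hölder's inequality gives

$$
\big|(\mathbb E_1-\mathbb E_0)\langle Y-\mu,\chi\rangle\big|\le\sum_t\|Y_t-\mu_t\|_{L^2}\|\chi_t\|_{L^4}\|\Lambda_t-1\|_{L^4}=O(D\sqrt{v\epsilon_0}),
$$

with all norms taken in the honest run. For small $\epsilon_0$ and large $D$, we get $\mathbb E_1\langle Y-\mu,\chi\rangle\ge D/(2n)$.

The vector $W-\frac P{1+P}\chi$ is centered and independent of $(\mu,x,Y)$, and $W$ is independent of $u-\mu$. Therefore $\mathbb E_1\langle Y-u,W\rangle\ge PD/(4n)$. Accuracy gives $\mathbb E_1\|Y-u\|^2\le VD$, where now $V=(1+\sqrt v)^2$. With $\alpha=P/(4nV)$,

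$$
\mathbb E_1\|e\|^2\le ND,\qquad N=P\Big(1-\frac P{16n^2V}\Big).
$$

Lemma A.1(ii) gives leakage at least $PD/(32n^2V)-\log(D+3)-2=\Omega(D/\sqrt k)$. For $k=D$, the argument places no restriction on the protocol. ∎

## D Proof of Theorem 5

Fix $D$, and let $\psi$ be the score at $\theta_0$. For an account's $\ell$ samples, put $x_i=\ell^{-1/2}\sum\psi$. For all the coalition's samples, put $u=(s\sqrt\ell)^{-1}\sum\psi$. We use two standard facts (van der Vaart, 1998, Theorems 7.2 and 6.6).

- **Local asymptotic normality.** An account's log-likelihood ratio of $\mu$ against $0$ is $\langle\mu,x_i\rangle-\|\mu\|^2/2+o_P(1)$. In particular, the laws for different $\mu$ are mutually contiguous.
- **Le Cam's third lemma.** If a statistic converges jointly with the likelihood ratio under $\mu=0$, its limit law under $\mu$ is the null limit weighted by the limiting ratio.

### D.1 The selection attack

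Consider a uniformly random assignment of $j$ disjoint sets of $\ell$ coalition samples to the accounts in $A$. Put $W_0=\sum_{i\in A}x_i-ju$. Under $\mu=0$, the scores have empirical covariance tending to $I_D$ and satisfy the Lindeberg condition almost surely. By the central limit theorem for sampling without replacement (Hájek, 1960), the law of $W_0$ given the samples converges weakly to $\mathcal N(0,P_jI_D)$.

Let $f$ be the conditional density of $W_0+\delta_\ell\xi$, for an independent standard Gaussian $\xi$. Convolution with a fixed Gaussian turns weak convergence into uniform convergence of densities. So if $\delta_\ell\to0$ slowly enough, $\sup|f-\varphi_{P_j}|\to0$ in probability. By contiguity, this holds under every $\mu$.

The coalition encodes with this $f$. It then draws the assignment from its conditional law given $W_0+\delta_\ell\xi=W$. By Lemma A.1, the assignment is exactly uniform given the samples and $M$. The active accounts therefore hold independent genuine samples, and the transcript has the reference law.

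Let $z$ be the score sum of the unused samples, divided by $\sqrt\ell$. Pass to a subsequence attaining the limit superior of the error bound in Lemma A.1(i). By (2) and contiguity, $(x,Y)$ is tight under $\mu=0$, so we may assume that it converges.

By Le Cam's third lemma, the limit under every $\mu$ has independent $x_i\sim\mathcal N(\mu,I_D)$. It has $z\sim\mathcal N((s-j)\mu,(s-j)I_D)$ independent of $(x,Y)$, and the law of $Y$ given $x$ does not depend on $\mu$. This conditional law is a protocol in the Gaussian model. It inherits (2) by Fatou's lemma and (3) by the portmanteau theorem.

The quantity $\imath$ differs by $o_P(1)$ from (7) evaluated at $W_0$, which is a continuous function of $(A,x,z,Y)$. The error bound $\mathbb E\min\{1,L\exp(-\imath)\}$ thus converges to the one bounded in Appendix A.3. This proves (a).

### D.2 The defense

Each client uploads $x_i$ plus independent Gaussian noise whose variance tends to zero sufficiently slowly. The benign uploads then converge in total variation to independent $\mathcal N(\mu,I_D)$ vectors, on average over the prior. The server runs the defense of Section 4.2 and projects its output onto a large ball, whose radius does not depend on $\ell$.

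The likelihood ratio of the coalition's samples differs from $\exp(s\langle u,\mu\rangle-s\|\mu\|^2/2)$ by $o_P(1)$. Under the product of the null law and the prior, the former is uniformly integrable by contiguity, and the latter is bounded when $u$ is bounded. Their $L^1$ distance under the prior therefore tends to zero in probability. Normalizing, and using contiguity again, shows that the coalition's posterior approaches $\mathcal N(su/s',I_D/s')$ in total variation.

Hence, uniformly over attacks, the run is within $o(1)$ in total variation of one that has exactly the conditional law given $\mathcal V$ used in Appendix B. The probability bounds of Theorem 3(b) transfer.

When $\mu$ lies in the ball, projection does not increase the error and makes it bounded, so its expectation transfers too. Otherwise the squared error is at most $4\|\mu\|^2$, and this contributes arbitrarily little for a large radius. The slack in Appendix B.3 gives (2) for large $\ell$. This proves (b). ∎
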